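# Exact Convergence Rates for Supervised Machine Learning with One Density Estimator per Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier based on kernel density estimation fits one function to each class and predicts the class whose function is larger at the query. Since only the sign of a difference matters, one may hope that some classifier of this kind escapes the curse of dimensionality when the decision boundary is simple. This article proves that none does, and determines the exact rates. Suppose that the class densities have Hölder smoothness $s$ in dimension $m\ge2$ and that the Bayes boundary is a hyperplane. Among all classifiers that score each class from its own instances, the minimax excess risk has order $n^{-\beta/(2\beta+m-1)}$, where $\beta=\max\{\min(s,3)+1,\ s+1/2\}$. A new multiscale kernel classifier attains this rate. If $s\ge1$ and the densities cross with a slope bounded below, the order is $n^{-2s/(2s+m)}$. Both lower bounds hold even when the Bayes rule thresholds a single coordinate. In contrast, classifiers trained on both classes together attain the exponents $1/2$ and $2/3$, respectively, in every dimension.

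**Keyterms:** kernel density estimation, generative classifier, curse of dimensionality, minimax rate

## I. Introduction

Classifiers built from one kernel density estimator per class are quick to train, and their accuracy has been reported to rival that of the support vector machine [1]. To carry this approach into high dimensions, Oyang et al. [2] introduced the super-radius based kernel density estimator (SRKDE). Its basic form has mean square error (MSE) $O(n^{-2/3})$ at a point $x$ in any dimension $m$, provided that the density of $\|X-x\|^m$ is smooth at zero. For $m\ge3$, this condition forces $\Delta f(x)=0$. Over all densities of smoothness $s$, the best pointwise MSE remains $n^{-2s/(2s+m)}$ [3].

That limitation does not settle the question behind [2], because a classifier can be accurate even when its density estimates are poor. Call a classifier *class-wise* if it computes a real score from each class separately and predicts the class with the larger score. Examples include the SRKDE classifier, naive Bayes, quadratic discriminant analysis, and any pair of separately trained generative models. Can a class-wise classifier have a dimension-free rate when the classification problem itself has one?

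Vapnik [4] advised against estimating densities as a step towards classification, and Ng and Jordan [5] compared particular generative and discriminative methods. The general class-wise model is due to Goldberg [6], who studied it in PAC learning. The closest earlier result is that of Long, Servedio and Simon [7], who constructed a learning problem that a discriminative algorithm solves and no generative algorithm does. Their result does not give rates for smooth densities. In nonparametric statistics, rates are known for plug-in rules [8–10] and for rules that exploit a regular boundary [11]. The minimax lower bounds in that literature apply to all classifiers, so they cannot measure the cost of training the classes separately.

This article determines that cost when the Bayes boundary is a hyperplane. The best excess risk of a class-wise classifier has exact order

$$n^{-\beta/(2\beta+m-1)},\qquad 
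\beta=\begin{cases}s+1,&0<s\le3,\\ 4,&3\le s\le 7/2,\\ s+1/2,&s\ge7/2.\end{cases}\tag{1}$$

In particular, extra smoothness between $3$ and $7/2$ brings no improvement. If $s\ge1$ and the densities cross with a slope bounded below, the exact order is $n^{-2s/(2s+m)}$, the pointwise MSE of density estimation. In that case, knowing that the boundary is a hyperplane gives no improvement on the ordinary plug-in rate.

Section II presents the classifier and all proofs. Section III compares the rates, and Section IV concludes.

## II. The Proposed Classifier and Its Optimality

Let $m\ge2$, $s>0$ and $\Omega=[-4,4]^m$. The two classes have equal prior probabilities and densities $f_0,f_1$ that vanish outside $\Omega$. Their training sets $S_0,S_1$ are independent, and each consists of $n$ independent instances.

A class-wise classifier consists of measurable real scores $T_0(S_0,x,\omega)$ and $T_1(S_1,x,\omega)$, where $\omega$ is a shared random seed independent of the data. It assigns $x$ to the class with the larger score, and resolves ties by a rule depending only on $(x,\omega)$. The two scoring procedures may differ, and may depend on $n$ and on all model parameters. With $g=f_1-f_0$, the expected excess over the Bayes risk is

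$$\mathcal E=\frac12\int |g(x)|\;P\{x\text{ is assigned to the class with the smaller density}\}\,dx .$$

Let $\|f\|_{s,U}$ be the usual Hölder norm on $U$, in which the derivatives of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$. We assume that there is a halfspace $H$ with $g\ge0$ on $H$ and $g\le0$ outside $H$. Two models are considered.

- $\mathcal P(s,L)$ consists of the pairs with $\|f_c\|_{s,\mathbf R^m}\le L$ for $c=0,1$.
- $\mathcal Q(s,L,\lambda)$ consists of the pairs with $\|f_c\|_{s,\Omega}\le L$ for $c=0,1$ and $|g(x)|\ge\lambda\operatorname{dist}(x,\partial H)$ on $\Omega$.

The lower bounds assume that $L$ is large enough and $\lambda>0$ is small enough, in terms of $s$ and $m$. The letter $C$ denotes constants depending on $s$ and $m$, and in upper bounds also on $L$ and $\lambda$.

With $\beta$ as in (1), let $J\ge1$ be the least integer for which $h=4^{-J}$ satisfies $nh^{2\beta+m-1}\le1$. Put

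$$\delta=h^{\beta-1/2},\qquad N=2^J=h^{-1/2},\qquad \tau=N\delta=h^{\beta-1}.\tag{2}$$

Then $C^{-1}\le n\delta^2h^m\le1$, and $\delta^2/\tau=h\tau=h^\beta$ has the order (1).

The proposed classifier uses several levels of smoothing. For $0\le i\le2J$, let

$$\ell_i=2^ih,\qquad \sigma_i=(n\ell_i^m)^{-1/2},\qquad \tau_i=\frac{\sigma_i}{\sqrt{\ell_i}},\qquad
\hat f_{c,i}(x)=\frac{\#\{S_c\cap(x+[-\ell_i,\ell_i]^m)\}}{n(2\ell_i)^m}.$$

If $s\ge7/2$, add a level $i=-1$ with $\tau_{-1}=\tau$. Here $\hat f_{c,-1}$ is a kernel estimator with bandwidth $h$, whose kernel is bounded, is compactly supported, integrates to one, and has vanishing moments of orders $1,\dots,\lceil s\rceil-1$.

With $\omega$ uniform on $[0,1]$, each class computes the digits

$$q_{c,i}(x)=\lfloor \hat f_{c,i}(x)/\tau_i+\omega\rfloor .$$

Their absolute values are bounded by a deterministic integer $B$. The score is $T_c=\sum_i q_{c,i}(2B+1)^{-i}$, so the first level at which the digits differ decides the prediction. Rounding with a shared offset is borrowed from replicable learning [12]. Here it makes a noisy fine level tie most of the time, which passes the decision to a coarser level.

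If desired, the scores can be turned into probability densities without changing any prediction on $\Omega$. It suffices to apply a common strictly increasing map into $(0,8^{-m})$ and to put the missing mass outside $\Omega$.

**Theorem 1:** For every pair in $\mathcal P(s,L)$, the proposed classifier satisfies $\mathcal E\le Cn^{-\beta/(2\beta+m-1)}$.

**Proof:**
For $3<s<7/2$ we have $\mathcal P(s,L)\subset\mathcal P(3,CL)$, so we may assume $s\le3$ or $s\ge7/2$.

Fix $x$ with $g(x)>0$; the other sign is symmetric. Put $Y_i=\hat f_{1,i}(x)-\hat f_{0,i}(x)$. Call level $i$ *right* if $q_{1,i}>q_{0,i}$ and *wrong* if $q_{1,i}<q_{0,i}$. Given the data, it is wrong with probability at most $(Y_i)_-/\tau_i$. If it is not right, then $Y_i<\tau_i$. For every $a>0$ we have $a(Y_i)_-\le(Y_i-a)^2/4$, and therefore

$$a\,P\{i\text{ is wrong}\}\le\frac{E(Y_i-a)^2}{4\tau_i},\qquad a\,P\{i\text{ is not right}\}\le\tau_i+E|Y_i-a|.\tag{3}$$

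For $i\ge0$, $\operatorname{Var}Y_i\le C\sigma_i^2$. When level $-1$ is present, $E(Y_{-1}-g(x))^2\le C(h^{2s}+\sigma_0^2)\le C\delta^2$. Let $d(x)$ be the distance from $x$ to $\partial H$ in the maximum norm.

*Points with $d(x)\ge h$.* Let $i(x)$ be the largest $i\le2J$ with $\ell_i\le d(x)$. A mistake requires that some level $i\le i(x)$ be wrong, or that level $i(x)$ not be right. By (3) with $a=g(x)$, level $-1$ contributes at most $C\delta^2/\tau=Ch^\beta$ to $\mathcal E$.

For $0\le i\le i(x)$, the function $g$ does not change sign in the window of level $i$. Hence $EY_i=a_i(x)$, the average of $|g|$ over that window. If $Q$ is a cube of side $\ell_i$, the window of every $x\in Q$ contains $Q$. This gives the familiar covering bound

$$\int_Q\frac{|g(x)|}{a_i(x)}\,dx\le(2\ell_i)^m\qquad(0/0=0).$$

The set $\Omega$ is covered by $C\ell_i^{-m}$ such cubes, and $\{x\in\Omega:i(x)=i\}$ by $C\ell_i^{1-m}$ of them. By (3) with $a=a_i(x)$, the levels $i\ge0$ contribute at most

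$$C\sum_{i\ge0}\Big(\frac{\sigma_i^2}{\tau_i}+\ell_i(\tau_i+\sigma_i)\Big)\le C\sum_{i\ge0}(n\ell_i^{m-1})^{-1/2}\le Ch^\beta .$$

*Points with $d(x)<h$.* These points occupy volume at most $Ch$ in $\Omega$, and a mistake requires that the first level not be right. If $s\le2$ or $s\ge7/2$, that level estimates $g(x)$ with mean absolute error at most $C\tau$. By (3), the contribution is at most $Ch\tau=Ch^\beta$.

Now let $2<s\le3$, and write $b(x)=|EY_0-g(x)|$. Where $|g|\ge2b$, inequality (3) with $a=|EY_0|\ge|g|/2$ again gives $Ch\tau$. It remains to bound the integral of $|g|\,1\{|g|<2b\}$ over $\{d<h\}$.

Consider a normal line $x=z+te$, where $z\in\partial H$ and the unit vector $e$ points into $H$. For all real $t$,

$$|g(z+te)-\alpha_1t-\alpha_2t^2|\le C_1|t|^s .$$

Since $g$ vanishes on $\partial H$, we have $\Delta g(z)=2\alpha_2$. Taylor expansion over the symmetric window then gives $b\le C(h^2|\alpha_2|+h^s)$ on the relevant segment $|t|\le\sqrt m\,h$.

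Define $r\ge0$ by $|\alpha_2|=2C_1r^{s-2}$. If $r\le8\sqrt m\,h$, then $b\le Ch^s$, and the segment contributes at most $Ch^{s+1}$. Otherwise, the sign condition at $t=\pm r$ gives $\alpha_1\ge|\alpha_2|r/2$. On the segment we then have

$$|g|\ge|\alpha_2|r|t|/4,\qquad b\le Ch^2|\alpha_2|.$$

Thus $|g|<2b$ forces $|t|\le Ch^2/r$, and the contribution is at most $Ch^4|\alpha_2|/r\le Ch^4r^{s-3}\le Ch^{s+1}$. Integration over the bounded set of relevant $z$ completes the proof. □

The lower bounds rest on the fact that scores cannot increase all the way around a cycle. The following lemma is a form of the classical $3/4$ bound for cycles of independent random variables [13].

**Lemma 1:** Fix $x$ and $\omega$, and let $K\ge2$ be even. Let $p_0,\dots,p_K=p_0$ and $p'_0,\dots,p'_{K-1}$ be densities such that samples of size $n$ from $p_i$ and $p_i'$ are within $1/8$ in total variation. In problem $i$, let class $i\bmod2$ have density $p_i'$ and let the other class have density $p_{i+1}$. Then, in at least one problem $i$, the point $x$ is assigned to class $i\bmod2$ with probability at least $1/8$.

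**Proof:**
Suppose not. After each $p_i'$ is replaced by $p_i$, all these probabilities are below $1/4$. Let $\mu_i$ be the smallest median of $T_{i\bmod2}(S,x,\omega)$ when $S$ is drawn from $p_i$. By independence, with probability at least $1/4$ the score of class $i\bmod 2$ is at least $\mu_i$ and the other score is at most $\mu_{i+1}$. Hence $\mu_{i+1}\ge\mu_i$, with strict inequality when ties go to class $i\bmod2$. This contradicts $\mu_K=\mu_0$. □

An error at one point costs nothing by itself. We therefore need random cycles in which no single problem reveals the point at issue. Let $X$ be a random point of $[0,1]^m$ with density at most $4^m$. For smooth functions $u,v$ on $\Omega$, call $u\to v$

- an *upward step* if $v\ge u$;
- a *left step* if, for some coordinate $k$ and some $t\in(-2,2)$, we have $v\ge u$ on $\{y_k\le t\}$ and $v\le u$ on $\{y_k\ge t\}$;
- a *right step* if these two inequalities are reversed;
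- a *jump* if $\int_\Omega(v-u)^2\le C/n$.

A left or right step is *steep* if $|v-u|\ge|y_k-t|/2$ on $\Omega$. A *loop* is a closed sequence of steps and jumps, with an even number of steps and no two consecutive jumps. Its left and right steps must occur in adjacent pairs, left first. The functions in a loop may be random, but the pattern of steps and jumps is deterministic.

A *background* is a finite family of smooth functions $\varphi_\nu$, with numbers $0<2a_\nu\le A_\nu$ and an index set $I(X)$, such that

$$\sum_{\nu\in I(X)}\frac{a_\nu}{A_\nu}\le C,\qquad \Big\|\sum_\nu\xi_\nu\varphi_\nu\Big\|_{s,\Omega}\le C\quad\text{whenever all }|\xi_\nu|\le A_\nu.\tag{4}$$

A function $w=\sum_{\nu\in I(X)}w_\nu(X)\varphi_\nu$ with $|w_\nu|\le a_\nu$ is called *covered*.

Finally, a step $u\to v$ has *price* $R/\gamma$, for deterministic $R,\gamma>0$, if two conditions hold:

1. $v(X)-u(X)\ge\gamma$.
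2. For some covered $w$, the conditional law of $(u-w,v-w)$ given $X$ is at most $R$ times a fixed probability measure.

If $u$ or $v$ is covered, it suffices to check the second condition for the increment $v-u$. Also, a law bounded by $R$ times one of $K$ fixed laws is bounded by $RK$ times their average.

**Lemma 2:** Suppose that all functions in a loop have $\|u\|_{s,\Omega}\le C$, and that the prices of its steps sum to $\pi$. Then every class-wise classifier has $\mathcal E\ge1/(C\pi)$ for some pair in $\mathcal P(s,L)$ whose halfspace is defined by one coordinate. If all steps are steep, the same holds for $\mathcal Q(s,L,\lambda)$.

**Proof:**
Given $X$, and independently of the loop, draw independent uniform coefficients $\xi_\nu$. Their range is $[-A_\nu+a_\nu,A_\nu-a_\nu]$ for $\nu\in I(X)$, and $[-A_\nu,A_\nu]$ otherwise. Add $\xi=\sum\xi_\nu\varphi_\nu$ to every function in the loop.

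For covered $w$, compare the conditional law of the coefficients of $\xi+w$ with the uniform law on $\prod[-A_\nu,A_\nu]$. The density ratio is at most $\prod_{I(X)}(1-a_\nu/A_\nu)^{-1}\le C$. Consequently, after $\xi$ is added, the pair of endpoints of a step of price $R/\gamma$ has conditional law at most $CR$ times a fixed probability measure. By (4), all norms remain bounded.

Next we convert functions into densities. Fix the following smooth functions:

- a density $f_*$ supported in $\Omega$ and positive on $[-3,3]^m$;
- a cutoff $\chi\ge0$ supported in $(-2,2)^m$ and equal to $1$ on $[0,1]^m$;
- densities $\psi_-$ and $\psi_+$ supported in $(-3,-2)^m$ and $(2,3)^m$, respectively.

Replace each function $u$ by

$$f_*+\kappa\Big(\chi u+b\psi_--\big(b+\textstyle\int\chi u\big)\psi_+\Big).$$

Here $b=b_0$ between a left step and the following right step, and $b=0$ elsewhere. The constant $b_0$ is at least twice the uniform bound on $|\int\chi u|$. For a small constant $\kappa>0$, these functions are densities with norm at most $L$, and they are bounded below on $[-3,3]^m$.

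In a left step, the coefficient of $\psi_-$ increases and that of $\psi_+$ does not. The reverse holds in a right step. In an upward step, the change of density is nonnegative on $\{y_1\le2\}$ and nonpositive elsewhere. Thus every step gives a pair in $\mathcal P(s,L)$ with a coordinate halfspace, under either labelling. Across a jump, the chi-square divergence is at most $C\kappa^2/n$. For small $\kappa$, Pinsker's inequality then gives the total variation bound required by Lemma 1.

Let $\mathcal A$ be the set of pairs in $\mathcal P(s,L)$ with a coordinate halfspace, and let $\mathcal E^*=\sup_{\mathcal A}\mathcal E$. Write $(p_i',p_{i+1})$ for the densities of step $i$. Let $e_i(p',p,x)$ be the probability, over the samples and $\omega$, that $x$ is assigned to class $i\bmod2$ when that class has density $p'$ and the other has density $p$. Integrating Lemma 1 gives

$$\sum_iE\,e_i(p_i',p_{i+1},X)\ge1/8 .$$

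If step $i$ has price $R/\gamma$, then $(p_{i+1}-p_i')(X)\ge\kappa\gamma$. Hence, for a fixed probability measure $\Gamma$,

$$E\,e_i(p_i',p_{i+1},X)\le\frac{CR}{\kappa\gamma}\int_{\mathcal A}\int(p-p')_+(x)\,e_i(p',p,x)\,dx\,d\Gamma(p',p)\le\frac{CR}{\gamma}\,\mathcal E^* .$$

Summation proves the first assertion.

For steep steps, take instead $\chi=1_\Omega$ and $f_*=8^{-m}1_\Omega$. The changes in the terms involving $\psi_\pm$ have the same sign as the increment. The pairs therefore belong to $\mathcal Q(s,L,\kappa/2)$, and the rest of the argument is unchanged. □

Our loops use jumps, which the samples can hardly detect, to lower a function near $X$. They then return by steps, each of which raises the value at $X$. The next lemma provides a return path that reveals only one coordinate of $X$ at a time. In this lemma and in Theorem 2, the numbers $h$ and $\tau$ need not be those of (2).

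Let $1/h$ be an integer. Fix a smooth $\phi:\mathbf R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For $z\in\{0,\dots,1/h-1\}^m$, put $\phi_z(y)=\prod_k\phi(y_k/h-z_k)$. From now on, $Z$ is a uniform index and $X$ is uniform on $h(Z+[3/8,5/8]^m)$.

**Lemma 3:** Let $0<\tau\le h^s$ and $D\in\{8m,8m+1\}$, and suppose that $w=(D-8m)\tau-D\tau\phi_Z$ is covered. Let $\Psi$ be smooth, odd and strictly increasing, and let $\ell>0$, with

$$\|\Psi\|_{s,[-5,5]}\le C,\qquad\Psi(\ell)\le\tau,\qquad\Psi(h/16)\ge20m\tau .$$

Then $w$ can be joined to $0$ by $2m$ pairs of left and right steps, through functions of norm at most $C$. Each step has price $4/(\ell\tau)$. If $\Psi(t)=t$, all steps are steep.

**Proof:**
Let $W=D\tau\sum_z\varepsilon_z\phi_z$, where the $\varepsilon_z$ are fair bits, independent of each other and of $X$. Obtain $W^+$ and $W^-$ by setting $\varepsilon_Z$ to $1$ and $0$, respectively. Put

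$$W_k^\pm(y)=W^\pm(X_1,\dots,X_k,y_{k+1},\dots,y_m).$$

Visit in order the functions

$$w+W_k^++(4(m-k)-D)\tau\quad(k=m,\dots,0),\qquad W_k^--4(m-k)\tau\quad(k=0,\dots,m).$$

The first list starts at $w$ and ends at $W^--4m\tau$, where the second starts. The second ends at $0$.

A transition between indices $k-1$ and $k$, in either list, has increment $U+4\tau$. Here $|U|\le D\tau$, and $U=0$ on $\{|y_k-X_k|\le h/8\}$. Let $o=\ell\lfloor X_k/\ell\rfloor$, and split the transition into the two increments

$$U+2\tau-\Psi(y_k-o),\qquad 2\tau+\Psi(y_k-o).$$

The assumptions imply $\ell<h/16$. Where $U\ne0$, we therefore have $|y_k-o|\ge h/16$, and so

$$|2\tau-\Psi(y_k-o)|\ge(20m-2)\tau\ge2|U|.$$

Thus the first increment has the sign of $2\tau-\Psi(y_k-o)$ and at least half its magnitude. It gives a left step, and the second increment gives a right step. Both are steep if $\Psi(t)=t$. Both increments are at least $\tau$ at $X$. All norms are bounded because $\tau\le h^s$.

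Subtract $w$ if the transition belongs to the first list. Its three functions are then determined by $W^\pm_{k-1}$ and $o$, since $W_k^\pm$ is obtained from $W_{k-1}^\pm$ by setting $y_k=o$. Given $X$, the law of $W^\pm_{k-1}$ is at most twice the law of $W(X_1,\dots,X_{k-1},y_k,\dots,y_m)$. The latter law does not depend on $X$. As $o$ takes at most $2/\ell$ values, we may take $R=4/\ell$. □

**Theorem 2:** Let $s\ge1$. Over all class-wise classifiers,

$$\inf\ \sup_{\mathcal Q(s,L,\lambda)}\mathcal E\asymp n^{-2s/(2s+m)} .$$

The lower bound holds even if $H$ is known to be defined by one coordinate.

**Proof:**
Let $h=1/\lceil n^{1/(2s+m)}\rceil$, $\tau=\ell=h^s/(320m)$, $D=8m$ and $\Psi(t)=t$. The conditions on $\Psi$ hold because $s\ge1$. As background take the $\phi_z$, with $a_z=D\tau$, $A_z=2D\tau$ and $I(X)=\{Z\}$.

Since $\tau^2h^m\le1/n$, the move from $0$ to $w=-D\tau\phi_Z$ is a jump. Lemma 3 closes the loop with steep steps of total price $16m/\tau^2$. Lemma 2 gives the lower bound.

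The upper bound follows from the standard plug-in argument [9]. Take a bounded kernel on $[0,1]^m$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Use bandwidth $h$, reflecting the kernel coordinatewise so that its window stays in $\Omega$. The difference $Y$ of the two estimates satisfies $E(Y-g(x))^4\le Ch^{4s}$. A mistake requires $|Y-g(x)|\ge|g(x)|$. Hence

$$\mathcal E\le C\int_\Omega\min\Big\{h^s,\frac{h^{4s}}{\operatorname{dist}(x,\partial H)^3}\Big\}dx\le Ch^{2s}.\qquad\square$$

In $\mathcal P(s,L)$, the densities may be nearly equal over a large region. This permits many jumps of depth $\delta$ to accumulate to depth $\tau$. For $s\le3$, the result can be kept as a narrow dent. For $s\ge7/2$, such a dent is not smooth enough, and it must be widened as it grows.

**Theorem 3:** Let $s>0$. Over all class-wise classifiers,

$$\inf\ \sup_{\mathcal P(s,L)}\mathcal E\asymp n^{-\beta/(2\beta+m-1)} .$$

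The lower bound holds even if $H$ is known to be defined by one coordinate.

**Proof:**
Theorem 1 gives the upper bound. For the lower bound we may assume that $n$ is large, since a classifier can discard instances. The range $3<s<7/2$ follows from $s=7/2$, because $\|f\|_s\le C\|f\|_{7/2}$. In the remaining cases, we use the parameters (2) and construct a loop of total price at most $Ch^{-\beta}$.

**Case $s\le3$.** Here $\tau=h^s$. Let $D=8m+1$. As background take the $\phi_z$ and the constant $1$, all with $a_\nu=D\tau$ and $A_\nu=2D\tau$. The set $I(X)$ selects $\phi_Z$ and the constant.

Starting at $0$, repeat $N$ times an upward step by $\delta$ followed by a jump by $-D\delta\phi_Z$. Each step starts at a covered function and has a deterministic increment, so its price is $1/\delta$. We arrive at $\tau-D\tau\phi_Z$.

Apply Lemma 3 with $\Psi(t)=A\tau\tanh(t/h)$, where $A=20m/\tanh(1/16)$, and with $\ell=h/A$. The resulting loop has $N+4m$ steps. Its total price is at most $N/\delta+C/(h\tau)\le Ch^{-\beta}$.

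**Case $s\ge7/2$.** Here $\delta=h^s$. The construction has four parts.

*(a) Wells of increasing width.* Put $\rho=1/(100m)$ and $M=300m^2$. For $0\le j\le J$, let

$$h_j=4^jh,\qquad r_j=Mh_j,\qquad o_j=h_j\lfloor X/h_j\rfloor,$$

with the floor taken coordinatewise. Fix a smooth $\eta:\mathbf R^m\to[0,1]$ equal to $1$ for $|t|\le6$ and to $0$ for $|t|\ge7$. Write $\eta_j(y)=\eta((y-o_j)/r_j)$, and define

$$F_j=\eta_j|y-X|^2+30r_j^2(1-\eta_j),\qquad w_j=2^j\delta F_j/r_0^2-(2^j+2)\delta .$$

Level $j$ of the background consists of a copy of the constant $1$ and the functions $\eta(t)t^\alpha$, where $t=(y-o)/r_j$, $o\in h_j\mathbf Z^m\cap[0,1)^m$ and $|\alpha|\le2$. The set $I(X)$ selects the constants and, at each level $j$, the functions with $o=o_j$. At level $j$ take $a_\nu=C_0\,32^j\delta$ and $A_\nu=2^{j+1}a_\nu$, where $C_0$ is a large constant.

The first condition in (4) holds by summing a geometric series. The supports at each level have bounded overlap, so level $j$ contributes norm at most

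$$C\,64^j\delta h_j^{-s}=C(64/4^s)^j\le C2^{-j}.$$

This proves the second condition.

Every sum $\sum_jn_jw_j$ with $n_j\in\{0,1,2\}$ is covered. Moreover, $\eta_J=1$ on $\Omega$ and $32^J\delta=\tau/h^2$. For large $C_0$, level $J$ therefore also covers the quadratic polynomials arising in part (d), whose coefficients are $O(\tau/h^2)$.

*(b) Widening a well without revealing $X$.* Fix $j<J$, and put $t=(y-o_j)/r_j$ and $p=(X-o_j)/r_j$. Then

$$|t-p|^2=|t|^2+\theta\cdot(1,t),\qquad\theta=(|p|^2,-2p),\qquad|\theta|\le\rho .$$

Since $|o_{j+1}-o_j|\le r_j$, we have $\eta_{j+1}=1$ on the support of $\eta_j$, and $\eta_{j+1}=0$ for $|t|\ge29$. For $\zeta\in\mathbf R^{m+1}$ with $|\zeta|\le2\rho$, define

$$G_\zeta=(\eta_{j+1}-\eta_j)\Big(\frac{|t|^2}2-15+\zeta\cdot(1,t)\Big)+225(1-\eta_{j+1}).$$

Where $\eta_{j+1}\ne\eta_j$ we have $6\le|t|\le29$, and the large bracket lies in $[2,407]$. Hence $0\le G_\zeta\le450$, and $G_\zeta=225$ for $|t|\ge29$. For $|\zeta|\le\rho$, direct subtraction gives

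$$F_{j+1}-F_j=r_j^2(G_\zeta+G_{\theta-\zeta}).$$

Draw $\zeta$ uniformly from the ball of radius $\rho$. For $z\in\mathbf Z^m$, independently draw fair signs $\varepsilon_z$ and vectors $\zeta_z$ uniform in the ball of radius $2\rho$. Form the decoys

$$V_z(y)=\varepsilon_z\big(G_{\zeta_z}(y-60r_jz)-225\big),\qquad V=\sum_{z\ne0}V_z .$$

The $V_z$ have disjoint supports and satisfy $|V_z|\le225$. Thus $G'=G_\zeta+V$ and $G''=G_{\theta-\zeta}-V$ are nonnegative, and

$$w_{j+1}-2w_j=(2\cdot32^j\delta\,G'+\delta)+(2\cdot32^j\delta\,G''+\delta).\tag{5}$$

Given $X$, each of $G'$ and $G''$ has law at most $2^{m+2}$ times the law of $225+\sum_{z\in\mathbf Z^m}V_z$. Indeed, fixing $\varepsilon_0=1$ costs a factor $2$, and restricting $\zeta_0$ to a ball of half the radius costs $2^{m+1}$.

The law of this last sum depends on $X$ only through $o_j$ modulo $60r_j\mathbf Z^m$, because that residue also determines $o_{j+1}-o_j$. There are at most $(60M)^m$ residues. Hence each increment in (5) has conditional law at most $C$ times a fixed law. Each is at least $\delta$ everywhere and has norm at most $C32^j\delta h_j^{-s}\le C$.

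*(c) The descent.* Define paths $\Pi_j$ from $0$ to $w_j$ recursively. The path $\Pi_0$ is an upward step by $27\delta$, followed by a move by $\delta(F_0/r_0^2-30)$. This move is a jump, because its squared $L^2$ norm is at most $C\delta^2h^m\le C/n$.

The path $\Pi_{j+1}$ consists of $\Pi_j$, then $w_j+\Pi_j$, and then the two upward steps (5). Thus $\Pi_J$ has $3N-2$ steps. Each begins or ends at a covered function $\sum_jn_jw_j$. By part (b), each has price at most $C/\delta$, and all functions on the path have bounded norm. The endpoint is

$$w_J=\tau|y-X|^2/r_0^2-\tau-2\delta .$$

*(d) The return.* Put $t=(y-o_0)/r_0$, $p=(X-o_0)/r_0$ and $a=(1+2/N)/m\in[1/m,1]$. Then

$$-w_J=\tau\sum_{k=1}^m\big(a-(t_k-p_k)^2\big).$$

For each $k$ in turn, draw $\zeta^-$ uniformly from the disc of radius $\rho$ in $\mathbf R^2$, and set $\zeta^+=(p_k^2,-2p_k)-\zeta^-$. Add first $\tau Q^-$ and then $\tau Q^+$, where

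$$Q^\pm=\frac{a-t_k^2}{2}\pm(t_k+t_k^3)-\zeta^\pm\cdot(1,t_k).$$

Since $Q^-+Q^+=a-(t_k-p_k)^2$, these moves end at $0$.

We have $|\zeta^\pm|\le2\rho$ and $1\pm t_k+3t_k^2\ge11/12$. Hence $Q^-$ is strictly decreasing in $t_k$ and $Q^+$ is strictly increasing. Each has its zero in $|t_k|<1$. At $X$, each is at least $1/(2m)-4\rho\ge1/(4m)$. For large $n$ we have $r_0\le1$, so the two moves are a left step and a right step.

The left step begins, and the right step ends, at a covered quadratic polynomial. Given $X$, the law of either increment is at most $4$ times the law obtained by drawing $\zeta^\pm$ uniformly from the disc of radius $2\rho$. That law depends only on the $k$-th coordinate of $o_0$, which takes $1/h$ values. Each step therefore has price $16m/(h\tau)$. As polynomials in $y$, the increments have coefficients $O(\tau/h^3)=O(h^{s-7/2})$, so all norms remain bounded.

The completed loop has $3N-2+2m$ steps, an even number. Its total price is at most $CN/\delta+C/(h\tau)\le Ch^{-\beta}$. Lemma 2 finishes the proof. □

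For $s\le2$ or $s\ge7/2$, the proof of Theorem 1 uses only one property of the boundary: its $\ell$-neighborhood in $\Omega$ can be covered by $C\ell^{1-m}$ cubes of side $\ell$. This holds for every convex set. In these ranges of $s$, a threshold on one unknown coordinate is therefore as hard for class-wise classifiers, in order of risk, as an arbitrary convex decision region.

## III. Comparison of the Convergence Rates

Consider the rule that uses both classes together and selects the halfspace with the least training error. On $\mathcal P$, its excess risk is $O(n^{-1/2})$ by the Vapnik–Chervonenkis bound [14]. On $\mathcal Q$, the posterior probability lies within $t$ of $1/2$ with probability $O(t)$, and the bound improves to $O((\log n/n)^{2/3})$ [15]. Neither exponent depends on $m$.

Table 1 evaluates the exponents for $m=10$. Its entries come from the stated bounds and are not experimental.

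Table 1: The exponent $c$ in the rate $n^{-c}$, for $m=10$.

| Model and method | $s=1$ | $s=2$ | $s=3$ | $s=3.5$ | $s=5$ |
|---|---|---|---|---|---|
| $\mathcal P$: usual plug-in guarantee, $s/(2s+m)$ | 0.083 | 0.143 | 0.188 | 0.206 | 0.250 |
| $\mathcal P$: best class-wise classifier (Theorem 3) | 0.154 | 0.200 | 0.235 | 0.235 | 0.275 |
| $\mathcal P$: least training error | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| $\mathcal Q$: best class-wise classifier (Theorem 2) | 0.167 | 0.286 | 0.375 | 0.412 | 0.500 |
| $\mathcal Q$: least training error, up to a logarithm | 0.667 | 0.667 | 0.667 | 0.667 | 0.667 |

On $\mathcal P$, separate training loses a power of $n$ for every $s$ and every $m\ge2$. On $\mathcal Q$, joint training attains the exponent $2/3$ in every dimension, whereas a class-wise classifier can attain it if and only if $s\ge m$.

## IV. Conclusion

This article has determined, up to constant factors, the best excess risk obtainable with one separately trained score per class when the densities are smooth and the Bayes boundary is a hyperplane. No choice of kernel, bandwidth rule or generative model removes the dimension from the exponent. When the densities cross with a slope bounded below, an ordinary kernel plug-in rule is already optimal among such classifiers. Without that condition, the optimum is attained by comparing rounded kernel estimates from fine scales to coarse scales.

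The results concern worst-case risk in a fixed dimension. They cover parameters tuned within each class, but not parameters selected by cross-validation on both classes together. A dimension-free rate in these models requires the two classes to interact through more than the final comparison of two scores.

## References

[1] Y.-J. Oyang, S.-C. Hwang, Y.-Y. Ou, C.-Y. Chen and Z.-W. Chen. Data classification with radial basis function networks based on a novel kernel density estimation algorithm. *IEEE Trans. Neural Networks* 16, 2005.

[2] Y.-J. Oyang, D. T.-H. Chang, Y.-Y. Ou, H.-G. Hung, C.-P. Wu and C.-Y. Chen. Supervised machine learning with a novel kernel density estimator. arXiv:0709.2760, 2007.

[3] C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.

[4] V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[5] A. Y. Ng and M. I. Jordan. On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. *NIPS* 14, 2001.

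[6] P. W. Goldberg. Some discriminant-based PAC algorithms. *J. Mach. Learn. Res.* 7, 283–306, 2006.

[7] P. M. Long, R. A. Servedio and H. U. Simon. Discriminative learning can succeed where generative learning fails. *Inform. Process. Lett.* 103, 131–135, 2007.

[8] Y. Yang. Minimax nonparametric classification, Part I: rates of convergence. *IEEE Trans. Inform. Theory* 45, 1999.

[9] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[10] P. Hall and K.-H. Kang. Bandwidth choice for nonparametric classification. *Ann. Statist.* 33, 2005.

[11] E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.* 27, 1999.

[12] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[13] Z. Usiskin. Max-min probabilities in the voting paradox. *Ann. Math. Statist.* 35, 1964.

[14] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

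[15] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34, 2006.
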